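# Budget Learning via Cuttings: A Scaling Law and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budget learning, a simple model on an edge device answers the queries on which it is sure to agree with a complex cloud model, and forwards the rest. Gangrade, Acar and Saligrama formalised this through brackets, and asked which complex classes can be bracketed by simple ones. Their examples suggested that local VC dimension $d$ suffices to answer about a $d/D$ fraction of the queries to a cloud of VC dimension $D$.

We answer their question for clouds that combine $n$ classifiers from an arbitrary VC class $\mathcal F$. Either one local class of constant VC dimension budget learns these clouds for every $n$, or no class of VC dimension below $n$ does so for any $n$. The first case occurs exactly when $\mathcal F$ satisfies a combinatorial form of the model-theoretic condition of distality. In that case, for clouds given by formulas or by symmetric votes, the optimal fraction of queries answered locally is $(d/n)^{\kappa}n^{o(1)}$, where $\kappa$ is the exponent of the cutting lemma for $\mathcal F$. The main step is a converse to the cutting lemma, which extracts a cutting from any budget learner. We also determine the exponents for one-hidden-layer ReLU networks and for polytopes, and give a negative answer to their question about maximum classes.

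## 1 Introduction

A battery-powered device that cannot run an accurate classifier can send its inputs to a server, but each transmission costs energy and time. A compromise is to keep a small model on the device, and to consult the server only when this model abstains. The value of the arrangement depends on how much traffic a small model can absorb without changing any answer.

Gangrade, Acar and Saligrama [GAS20] made this precise. The device holds two functions $h^-\le h^+$ from a simple class $\mathcal H$ that sandwich the cloud classifier $g$, and it answers wherever they agree. They showed that this is as expressive as the usual pairing of a gate with a predictor, and that the brackets can be learned from data exactly when $\mathcal H$ has finite VC dimension. What remains is a problem of approximation. Given a cloud class of VC dimension $D$, what fraction of the traffic can a local class of VC dimension $d\ll D$ absorb, under every distribution?

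They proved that this fraction is at most $\sqrt{3(d/D)\log(eD/d)}$, and gave three classes for which about $d/D$ is attainable. They asked whether $\Omega(d/D)$ is attainable for all maximum classes, and called for results on practically relevant clouds.

### Our Contributions

We study clouds assembled from parts. An *ensemble* applies a combining rule to $n$ classifiers drawn from a base class $\mathcal F$, which may be any class of finite VC dimension.

Our first result characterises when ensembles can be budget learned by simpler classes. Suppose that for a single $n$, a class of VC dimension $n-1$ guarantees some positive fraction of local answers. Then one fixed VC class guarantees a fraction $n^{-O(1)}$ for all $n$. This happens if and only if $\mathcal F$ is distal. In particular, the least useful local dimension cannot grow like $\log n$ or $\sqrt n$.

Our main result is a scaling law. A natural local model gates on a cell on which all but about $d$ members of the ensemble are constant, and evaluates the remaining members. We show that for rules that can express parity, no local class of VC dimension $d$ beats this scheme by more than a factor $n^{o(1)}$. The optimal fraction is therefore $(d/n)^\kappa n^{o(1)}$, for a single exponent $\kappa$ attached to $\mathcal F$. The linear behaviour seen in [GAS20] corresponds to exponent one.

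Finally, we show that the exponent is $p$ for one-hidden-layer ReLU networks on $\mathbb R^p$, and $\lfloor p/2\rfloor$ for polytopes. We also construct maximum classes of VC dimension $D$ on which every class of dimension $D-1$ absorbs an arbitrarily small fraction of the traffic.

### Related Work

*Reliable and selective classification* [RS88, EW10, KKM12] study how to learn predictors that abstain rather than err. Our question arises even when the cloud classifier and the distribution are known. Two-sided approximation by a simple class under all distributions is studied in boosting [AGHM21].

*Bracketing numbers* of VC classes are finite for each measure, under measurability conditions, but admit no uniform bound [AN12, vH13]. Uniform bounds hold for halfspaces and related classes [BKMS21, DGM22], and Montasser [Mon26] uses brackets of bounded VC dimension for online learning with abstention. These works seek brackets that decide almost every input, so their brackets grow in complexity with the ensemble. We consider brackets that are much simpler than the functions they contain.

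*Cuttings* are a basic tool of computational geometry [CS89, CF90, Cha93], and our positive results use them in the standard way. The converse direction is new, to our knowledge. Its nearest relatives are lower bounds for semigroup range searching [Cha89], which restrict the number of stored sets on a particular point set. We restrict only their VC dimension, and treat every base class.

*Distality* was introduced by Simon [Sim13], and characterised by cell decompositions by Chernikov and Simon [CS15]. Chernikov and Starchenko [CS18] proved that a structure is distal if and only if it has the definable strong Erdős–Hajnal property, and Chernikov, Galvin and Starchenko [CGS20] proved a distal cutting lemma. Decompositions that need not be definable appear in [CS26]. These are the closest precedents for the equivalence of (ii) and (iii) in Theorem 2. Our contribution there is that the much weaker condition (i) suffices. This gives distality a learning-theoretic meaning, alongside the links of NIP with PAC learning [Las92] and of stability with online learning [CF19].

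*Techniques.* The proof of Theorem 2 borrows the leave-one-out argument for inference dimension from [KLMZ17], and the combination of minimax and dual sampling from [MY16]. The proof of Theorem 4 uses Haussler's packing bound, symmetrisation, and Talagrand's inequality.

## 2 Definitions and Formulations

Binary functions on a set $\mathcal X$ are identified with subsets. As in [GAS20], local classes contain the constants and are closed under complement.

All measures are finitely supported probability measures, which avoids questions of measurability. This only strengthens the impossibility results. Lemma 7 extends the positive results, at the cost of a factor of two, to every measure for which the sets involved are measurable.

### 2.1 Brackets and Coverage

An $\mathcal H$-*bracket* is a pair $h^-\le h^+$ in $\mathcal H$. It *decides* $x$ if $h^-(x)=h^+(x)$. The budget $\mathsf B(g,\mu,\mathcal H)$ is the least $\mu$-mass left undecided by an $\mathcal H$-bracket with $h^-\le g\le h^+$ $\mu$-a.s.

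**Definition 1.** The *coverage* of $\mathcal G$ by $\mathcal H$, and the optimal coverage at dimension $d\ge1$, are

$$\mathsf C(\mathcal G,\mathcal H):=1-\sup_{g\in\mathcal G,\ \mu}\mathsf B(g,\mu,\mathcal H),\qquad \mathsf C(\mathcal G,d):=\sup_{\mathrm{vc}(\mathcal H)\le d}\mathsf C(\mathcal G,\mathcal H).$$

We say that $\mathcal H$ *budget learns* $\mathcal G$ if $\mathrm{vc}(\mathcal H)<\infty$ and $\mathsf C(\mathcal G,\mathcal H)>0$.

This is the measure-independent notion of [GAS20]. The bracket may depend on $g$ and $\mu$, but the class $\mathcal H$ may not.

### 2.2 Ensembles

A *base class* $\mathcal F$ is a nonempty class of finite VC dimension that is closed under complement.

**Definition 2.** A *rule family* $\Phi$ consists of sets $\Phi_k$ of Boolean functions of $k\ge0$ bits, such that:

- fixing an input of a member of $\Phi_k$ gives a member of $\Phi_{k-1}$;
- $\mathrm{vc}(\Phi_k)=O(k\log k)$ as $k\to\infty$;
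- $\Phi_k$ contains the conjunction of all $k$ bits.

The family is *full* if each $\Phi_k$ also contains the parity of all $k$ bits. The class of $n$-*ensembles* is

$$\mathcal G_n:=\{\phi(f_1,\dots,f_k): k\le n,\ \phi\in\Phi_k,\ f_i\in\mathcal F\}.$$

Weighted majority votes form a rule family. Symmetric votes, which are arbitrary functions of $\sum f_i$, form a full one. So do read-once formulas over $\{\wedge,\vee,\oplus,\neg,0,1\}$. Since the $f_i$ may repeat, the last example makes $\mathcal G_n$ the class of all formulas with at most $n$ leaves from $\mathcal F$.

Counting traces gives $\mathrm{vc}(\mathcal G_n)=O(n\log^2 n)$. If $\mathcal F$ is infinite and $\Phi$ is full, then $\mathrm{vc}(\mathcal G_n)\ge n$, because the $\mathbb F_2$-span of $n$ linearly independent members shatters $n$ points. So $n$ is then the VC dimension of the cloud, up to logarithms.

### 2.3 The Cutting Exponent

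A function *crosses* a set $Y$ if it is not constant on $Y$.

**Definition 3.** For $r\ge1$, a class $\mathcal K$ of finite VC dimension is an $(r,c)$-*cutting class* for $\mathcal F$ if, for all measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal F$, some $Y\in\mathcal K$ satisfies

$$\mu(Y)\ge c,\qquad \nu\{f: f\text{ crosses }Y\}\le 1/r.$$

Let $\chi(r)$ be the supremum of the $c\ge0$ for which such a class exists. The *cutting exponent* of $\mathcal F$ is

$$\kappa:=\inf_{r>1}\frac{\log(1/\chi(r))}{\log r}\in[0,\infty].$$

The definition does not involve ensembles, and it puts no quantitative bound on $\mathrm{vc}(\mathcal K)$. A classical cutting lemma with $N(r)$ cells gives $\chi(r)\ge1/N(r)$, by taking the heaviest cell.

Cuttings compose. Let $\mathcal K$ and $\mathcal K'$ be $(r,c)$- and $(r',c')$-cutting classes, with $c>0$. Choose $Y\in\mathcal K$ for $(\mu,\nu)$. Condition $\mu$ on $Y$, and condition $\nu$ on crossing $Y$ if this has positive probability. Then choose $Y'\in\mathcal K'$ for the new measures. Anything crossing $Y\cap Y'$ crosses both sets, so these intersections form an $(rr',cc')$-cutting class.

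Consequently, if $\kappa<\infty$, then for each $\varepsilon>0$ there is an $r_0>1$ such that

$$(r_0r)^{-\kappa-\varepsilon}\le\chi(r)\le r^{-\kappa}\qquad\text{for all }r\ge1. \tag{1}$$

The left side is attained by $\lceil\log_{r_0}r\rceil$-fold intersections from one fixed $(r_0,r_0^{-\kappa-\varepsilon})$-cutting class.

### 2.4 A Summary of the Conclusions

**Theorem 1.** *Let $\mathcal F$ be a base class with cutting exponent $\kappa$, and let $\Phi$ be a rule family.*

*(a) If $\kappa=\infty$, then $\mathsf C(\mathcal G_n,d)=0$ whenever $d<n$.*

*(b) If $\kappa<\infty$, then a single class budget learns every $\mathcal G_n$. If moreover $\Phi$ is full, then for every $\varepsilon>0$, all large $n$, and all $d$ with $(\log n)^3\le d\le n$,*

$$n^{-\varepsilon}\left(\frac dn\right)^{\kappa}\le\mathsf C(\mathcal G_n,d)\le n^{\varepsilon}\left(\frac dn\right)^{\kappa}.$$

The qualitative claims follow from Theorem 2, and the two inequalities from Theorems 3 and 4.

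## 3 Learnability

The dividing line in Theorem 1 has a description that uses no measures.

**Definition 4.** The class $\mathcal F$ is *distal* if there are integers $k,K$, a class $\mathcal K$ of finite VC dimension, and maps $\theta_1,\dots,\theta_K:\mathcal F^k\to\mathcal K$ with the following property. For every finite nonempty $A\subset\mathcal F$ and every $x\in\mathcal X$, some *cell* $\theta_j(\bar a)$ with $\bar a\in A^k$ contains $x$ and is crossed by no member of $A$.

This is the cell decomposition of [CS15, CGS20], with definability of the cells replaced by finite VC dimension. By [CS15, Theorem 21], it holds for every family definable in a distal structure. Examples include semialgebraic sets of bounded complexity, and all o-minimal families, such as sigmoid networks of a fixed architecture.

**Theorem 2.** *For every base class and every rule family, the following are equivalent.*

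*(i) For some $n\ge2$, a class of VC dimension less than $n$ budget learns $\mathcal G_n$.*

*(ii) $\mathcal F$ is distal.*

*(iii) $\kappa<\infty$.*

*(iv) There is a class $\mathcal H$ of finite VC dimension with $\mathsf C(\mathcal G_n,\mathcal H)\ge n^{-O(1)}$ for all $n\ge2$.*

The proof is in Appx. A.2, and its main step is from (i) to (ii). Fix a point $x$, and $2n$ base classifiers that accept it. Since the local class cannot shatter $n$ points, one of these classifiers must be implied by the local models for conjunctions of the others. We boost this weak inference until it covers any finite set of classifiers.

## 4 Theoretical Properties

### 4.1 Budget Learners from Cuttings

**Theorem 3.** *Let $\kappa<\infty$ and $\varepsilon>0$, and let $\Phi$ be any rule family. For all large $n$ and all $(\log n)^3\le d\le n$, we have $\mathsf C(\mathcal G_n,d)\ge n^{-\varepsilon}(d/n)^\kappa$.*

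The gate is a cell of a cutting, and the predictor is the ensemble with its constant members removed. See Appx. A.3.

### 4.2 Lower Bounds

An arbitrary local class need not resemble this construction. Its sets may be unrelated to $\mathcal F$, and may be crossed by most of the ensemble. The next theorem shows that a cutting can nevertheless be recovered from it.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be full and $\mathrm{vc}(\mathcal H)\le d$. If $\mathsf C(\mathcal G_n,\mathcal H)\ge\gamma>0$, then*

$$\chi(n)\ \ge\ \frac\gamma8\,\chi\!\left(C_0\,d\log\frac{2n}{\gamma}\right).$$

The proof, in Appx. A.4, applies the budget learner to a random parity. A vote over similar outputs gives a set $Y$ of mass at least $\gamma/8$. We show that on $Y$, all but an $\widetilde O(d/n)$ fraction of $\mathcal F$ lies in the $\mathbb F_2$-span of $\widetilde O(d)$ members. One further cutting, at scale $\widetilde O(d)$, handles both these members and the exceptions.

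*Proof of the right inequality in Theorem 1(b).* Let $\gamma$ be the coverage of a class of VC dimension at most $d\le n$. We may assume $\gamma\ge n^{-\kappa}$, so that $\log(2n/\gamma)=O(\log n)$. Theorem 4 and (1), applied with $\varepsilon/2$, give

$$\gamma\le 8n^{-\kappa}\,O(d\log n)^{\kappa+\varepsilon/2}\le n^{\varepsilon}(d/n)^\kappa$$

for large $n$. ∎

### 4.3 Some Natural Classes

The following claims about the cutting exponent are proved in Appx. A.5.

- Every infinite base class has $\kappa\ge1$.
- Halfspaces in $\mathbb R^p$ have $\kappa=p$.
- Lines in the plane over $\overline{\mathbb F}_2$, together with their complements, have $\kappa=\infty$. So both cases of Theorem 1 occur.

Two familiar families have sharp laws even without parity gates. Let $\mathcal N_n$ consist of the classifiers

$$x\mapsto\mathbf 1\Big\{\ell_0(x)+\sum_{i=1}^n c_i\max(\ell_i(x),0)>0\Big\}$$

on $\mathbb R^p$, where the $\ell_i$ are affine. Let $\mathcal P_n$ consist of the intersections of at most $n$ closed halfspaces.

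**Theorem 5.** *Fix $p\ge2$. For large $n$ and $(\log n)^3\le d\le n$,*

$$\mathsf C(\mathcal N_n,d)=\widetilde\Theta\big((d/n)^p\big),\qquad \mathsf C(\mathcal P_n,d)=\widetilde\Theta\big((d/n)^{\lfloor p/2\rfloor}\big),$$

*where $\widetilde\Theta$ hides constants and powers of $\log n$ that depend only on $p$. The first law also holds for weighted majority votes of $n$ halfspaces.*

Thus the linear law that [GAS20] found for polygons persists in three dimensions, up to logarithms, and fails in four.

### 4.4 Maximum Classes

A class of VC dimension $D$ on $M$ points is *maximum* if it has $\sum_{i\le D}\binom Mi$ members. In [GAS20, §4.4], where these classes are called maximal, it is asked whether subclasses of VC dimension $d$ always attain coverage $\Omega(d/D)$. This fails even for $d=D-1$, and even if the local class is unrestricted.

**Theorem 6.** *For every $D\ge2$ and $\gamma>0$, there is a finite maximum class $\mathcal G$ of VC dimension $D$ such that $\mathsf C(\mathcal G,\mathcal H)<\gamma$ whenever $\mathrm{vc}(\mathcal H)<D$.*

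The proof, in Appx. A.6, uses no closure property of $\mathcal H$.

## 5 Directions for Future Work

*Majority votes.* The dichotomy holds for weighted votes over every base class, but we have found their exact exponent only for halfspaces. A vote is sensitive to its members only near its threshold, so in general its exponent may be smaller than $\kappa$.

*Leakage.* Our brackets never err. Is there a comparable law when a small fraction of the local answers may be wrong?

*Computation.* Following [GAS20], we measure simplicity by VC dimension. The gates in Theorem 5 are explicit, while those in Theorem 2 come from minimax and compactness. It remains to understand when good gates can be found and evaluated efficiently.

# Appendices

## A Proofs Omitted from the Main Text

### A.1 Standard Facts, and a Normal Form for Budget Learners

We use the following results.

**(F1) Sauer–Shelah.** A class of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points. Conversely, a class with at most $(m+1)^t$ traces on every $m$ points has VC dimension $O(t\log 2t)$. Hence a fixed Boolean combination of classes of bounded VC dimension has bounded VC dimension.

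**(F2) Dual sampling** [Ass83, VC71]. For all $d$ and $\delta>0$ there is an $s$ with the following property. For any measure $\pi$ on a class of VC dimension at most $d$, there are $h_1,\dots,h_s$ in its support with $|\frac1s\sum_i h_i(x)-\mathbb E_\pi h(x)|\le\delta$ for all $x$.

**(F3) Packing** [Hau95]. For $0<\delta\le1$, a $\delta$-separated subset, in $L_1(\mu)$, of a class of VC dimension $d$ has at most $e(d+1)(2e/\delta)^d$ members.

**(F4) Convex distance** [Tal95]. For nonempty $U\subset\{0,1\}^n$, let

$$d_T(\sigma',U):=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\sigma\in U}\sum_{i:\sigma_i\ne\sigma_i'}\alpha_i.$$

Under the uniform measure, $\mathbb P(U)\,\mathbb P(d_T(\cdot,U)\ge t)\le e^{-t^2/4}$.

Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in the product space $\{0,1\}^{\mathcal X}$. It is compact. It has the same traces as $\mathcal H$ on finite sets, and so the same VC dimension.

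**Lemma 7.** *For all $d$ and $\gamma>0$ there is an $s=s(d,\gamma)$ with the following property. Let $\mathrm{vc}(\mathcal H)\le d$ and $\mathsf C(\mathcal G,\mathcal H)\ge\gamma$. Then for every $g\in\mathcal G$ there are $s$ brackets from $\overline{\mathcal H}$, each containing $g$ at every point, such that every $x\in\mathcal X$ is decided by at least $\gamma s/2$ of them.*

*Proof.* Fix a finite $F\subset\mathcal X$, and consider the $\mathcal H$-brackets that contain $g$ on all of $F$. For each measure with support exactly $F$, one of them decides mass at least $\gamma$. They have finitely many traces on $F$, so by continuity the same holds for every measure on $F$.

By the minimax theorem, some distribution on these brackets decides each $x\in F$ with probability at least $\gamma$. The sets $\{h^-=h^+\}$ have VC dimension bounded in terms of $d$. So (F2) gives $s(d,\gamma)$ brackets that meet the requirements at every $x\in F$.

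The requirements at a single point define a closed subset of $\overline{\mathcal H}^{\,2s}$. We have shown that these subsets have the finite intersection property, and the lemma follows by compactness. ∎

We record three consequences. The last two follow by averaging over the $s$ brackets.

- **(L1)** Each $g\in\mathcal G$ is a union of $s$ members of $\overline{\mathcal H}$, namely the lower ends of its brackets.
- **(L2)** If $\mu(g)=1$, then some $h\in\overline{\mathcal H}$ has $h\subset g$ and $\mu(h)\ge\gamma/2$.
- **(L3)** For every $\mu$, the function $g$ is constant on some $h\in\overline{\mathcal H}$ with $\mu(h)\ge\gamma/4$. Here $h$ is a lower end, or the complement of an upper end.

Only (L3) uses closure under complement.

### A.2 Proof of Theorem 2

*Proof that (i) implies (ii).* Let $\mathcal H$ budget learn $\mathcal G_n$, with $\mathrm{vc}(\mathcal H)<n$. By (L1), we may fix, for every $\bar f\in\mathcal F^n$, sets $h_1(\bar f),\dots,h_s(\bar f)\in\overline{\mathcal H}$ whose union is $f_1\cap\dots\cap f_n$. These choices are made once, before $A$ and $x$ are given.

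Now take a finite nonempty $A\subset\mathcal F$ and a point $x$. Form $A'$ by complementing those members of $A$ that omit $x$. For $\bar a\in (A')^n$, let $h(\bar a)$ be the first of the sets $h_j(\bar a)$ that contains $x$. For a list $T=(t_1,\dots,t_{2n-1})$ from $A'$, put

$$Y(T):=\bigcap_{i_1,\dots,i_n\in[2n-1]}h(t_{i_1},\dots,t_{i_n}).$$

This set contains $x$, and does not depend on the order of $T$. It belongs to the class of $(2n-1)^n$-fold intersections from $\overline{\mathcal H}$, which has finite VC dimension. We need the following lemma, which is proved at the end of this subsection.

**Lemma 8.** *Every list of $2n$ members of $A'$ has an entry $a$ such that $Y(T)\subset a$, where $T$ is the list of the other entries.*

Draw the $2n$ entries independently from a measure $\nu$ on $A'$. By symmetry, the last entry has this property with probability at least $1/(2n)$. So for every $\nu$, some list $T$ has $\nu\{a:Y(T)\subset a\}\ge1/(2n)$. By the minimax theorem, there is a distribution $\pi$ on lists with

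$$\pi\{T:Y(T)\subset a\}\ge\frac1{2n}\qquad\text{for every }a\in A'.$$

Apply (F2) to the sets $Y(T)$, with $\delta=1/(4n)$. This gives lists $T_1,\dots,T_{s'}$, where $s'$ does not depend on $A$ or $x$. Let $Z:=\bigcap_l Y(T_l)$, so that $x\in Z$.

Suppose that $a\in A'$ and $y\notin a$. Then $y\notin Y(T)$ with $\pi$-probability at least $1/(2n)$, so some $Y(T_l)$ omits $y$. Hence $Z\subset a$ for all $a\in A'$, and no member of $A$ crosses $Z$.

Finally, $Z$ is determined by $k=s'(2n-1)$ members of $A$, together with a bounded amount of further data. This data records which entries were complemented, and which index $j\in[s]$ was used for each $n$-tuple of positions. Each value of the data defines one map $\theta$ on $\mathcal F^k$. The values of these maps are intersections of boundedly many members of $\overline{\mathcal H}$, so they form a class of finite VC dimension. ∎

*Proof that (ii) implies (iii).* This is the usual random sampling argument [CS89, CS18]. Choose $m\ge k$ with $Km^k2^{k-m}<1$, and draw $m$ members independently from $\nu$. Fix $j$ and a $k$-tuple of positions, and condition on the entries in those positions. If the resulting cell is crossed by $\nu$-mass more than $1/2$, then the probability that no other entry crosses it is at most $2^{k-m}$.

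By the union bound, there is a sample for which each cell that it defines, and does not cross, is crossed by $\nu$-mass at most $1/2$. There are at most $Km^k$ such cells, and they cover $\mathcal X$. So $\chi(2)\ge1/(Km^k)>0$. ∎

*Proof of the remaining implications.* Assume (ii), and let $\mathcal H$ consist of $\mathcal K$, its complements, and the constants. The members of an $n$-ensemble $g$ define at most $Kn^k$ uncrossed cells. These cover $\mathcal X$, and $g$ is constant on each. If $Y$ is the heaviest of them, then one of the brackets $[Y,\mathcal X]$ and $[\emptyset,Y^c]$ contains $g$ and decides $Y$. This gives (iv).

Condition (iv) gives (i) on taking $n>\mathrm{vc}(\mathcal H)$. Condition (iii) gives (i) by Theorem 3, whose proof does not use the present theorem. ∎

*Proof of Lemma 8.* Name the entries $a_i^0,a_i^1$, for $i\in[n]$. Let $T_i$ be the list without the entry $a_i^1$. If the lemma fails, we can choose $x_i\in Y(T_i)\setminus a_i^1$ for every $i$. For $\tau\in\{0,1\}^n$, let $h_\tau:=h(a_1^{\tau_1},\dots,a_n^{\tau_n})$.

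If $\tau_i=0$, then all arguments of $h_\tau$ come from $T_i$, so $x_i\in Y(T_i)\subset h_\tau$. If $\tau_i=1$, then $h_\tau\subset a_i^1$, so $x_i\notin h_\tau$. Thus the points $x_1,\dots,x_n$ are distinct and are shattered by $\overline{\mathcal H}$, which is a contradiction. ∎

### A.3 Proof of Theorem 3

Let $k:=\lfloor d/(C\log^2n)\rfloor$, for a large constant $C$. For large $n$ we have $1\le k\le n$. Apply (1) with $r=n/k$ and $\varepsilon/2$. This gives a cutting class $\mathcal K$ consisting of $O(\log n)$-fold intersections from a fixed VC class.

Let $\mathcal H$ consist of the sets $Y\cap g'$ and $Y\setminus g'$ for $Y\in\mathcal K$ and $g'\in\mathcal G_k$, together with their complements and the constants. By (F1), $\mathcal H$ has at most $(m+1)^{O(k\log n)}$ traces on $m$ points. So $\mathrm{vc}(\mathcal H)=O(k\log^2n)$, which is at most $d$ if $C$ is large.

Given $g\in\mathcal G_n$ and $\mu$, let $\nu$ be uniform on the list of members of $g$. We obtain $Y\in\mathcal K$ that is crossed by at most $k$ entries of this list, with

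$$\mu(Y)\ge(r_0n/k)^{-\kappa-\varepsilon/2}\ge n^{-\varepsilon}(d/n)^\kappa$$

for large $n$. Fixing the other entries to their values on $Y$ gives $g'\in\mathcal G_k$ that agrees with $g$ on $Y$. The bracket $[Y\cap g',\,(Y\setminus g')^c]$ contains $g$ and decides $Y$. ∎

### A.4 Proof of Theorem 4

Fix measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal F$. Draw $\bar f=(f_1,\dots,f_n)$ from $\nu^n$, and independently draw a uniform subset $S\subset[n]$. Let $g:=\bigoplus_{i\in S}f_i$, which lies in $\mathcal G_n$.

For each outcome, use (L3) to fix $h\in\overline{\mathcal H}$ such that $g$ is constant on $h$ and $\mu(h)\ge\gamma/4$. Thus $h$ is a random set on a finite probability space.

**Step 1: a set that $h$ often nearly contains.** By (F3), we can partition $\overline{\mathcal H}$ into at most $e^R$ parts of $L_1(\mu)$-diameter at most $\gamma/800$, where $R=O(d\log(2/\gamma))$. Let $E$ be the event that $h$ falls in the most likely part, so that $\mathbb P(E)\ge e^{-R}$. Put $q(x):=\mathbb P(x\in h\mid E)$.

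Let $h_0$ be a value taken by $h$ on $E$. Then

$$\int_{h_0}(1-q)\,\mathrm d\mu=\mathbb E[\mu(h_0\setminus h)\mid E]\le\gamma/800.$$

By Markov's inequality, $\mu(q\ge0.99)\ge\gamma/4-\gamma/8=\gamma/8$.

By (F2), there are $h_1,\dots,h_s\in\overline{\mathcal H}$ whose average is within $0.005$ of $q$ at every point, with $s$ depending only on $d$. Let $Y$ be the set where this average is at least $0.985$. Then

$$\mu(Y)\ge\gamma/8,\qquad \mathbb P(x\in h\mid E)\ge0.98\quad\text{for every }x\in Y. \tag{2}$$

The set $Y$ is not random. It belongs to a class $\mathcal Y$ of finite VC dimension that does not depend on $\mu$ or $\nu$.

**Step 2: most of $\nu$ has low rank on $Y$.** Regard the restrictions $f|_Y$ as vectors over $\mathbb F_2$. For a list $A$ from the support of $\nu$, let $\rho(A)$ be the dimension of the span of its restrictions. Set

$$m:=\big\lceil32\,(R+d\ln(2n+1)+2)\big\rceil.$$

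**Lemma 9.** $\mathbb P(\rho(\bar f)>m)\le1/2$.

We prove this after completing the argument. Put $\eta:=4(m+1)/n$. We claim that there are $a_1,\dots,a_t\in\mathcal F$, with $t\le m$, such that the set

$$\mathcal E:=\{f\in\operatorname{supp}\nu: f|_Y\notin\operatorname{span}(a_1|_Y,\dots,a_t|_Y)\}$$

has $\nu(\mathcal E)\le\eta$.

Suppose not, and draw an infinite independent sequence from $\nu$. While its rank is at most $m$, each draw raises the rank with probability more than $\eta$. The expected time to reach rank $m+1$ is then at most $(m+1)/\eta=n/4$. By Markov's inequality, $\mathbb P(\rho(\bar f)>m)\ge3/4$, contradicting Lemma 9.

**Step 3: one further cutting.** Choose a measure $\nu'$ on $\mathcal F$ that gives mass at least $1/(2m)$ to each $a_i$, and mass at least $\nu(f)/(2\eta)$ to each $f\in\mathcal E$. This is possible because each of the two requirements uses total mass at most $1/2$.

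Let $r:=8(m+1)$, and let $\mathcal K$ be any $(r,c)$-cutting class. Apply it to $\mu(\cdot\mid Y)$ and $\nu'$, obtaining $Z\in\mathcal K$. Then $\mu(Y\cap Z)\ge\gamma c/8$.

No $a_i$ crosses $Z$, since $1/(2m)>1/r$. Therefore every $f\in\operatorname{supp}\nu\setminus\mathcal E$ is constant on $Y\cap Z$. The members of $\mathcal E$ that cross $Z$ have $\nu$-mass at most $2\eta/r=1/n$.

So the intersections of a set from $\mathcal Y$ with a set from $\mathcal K$ form an $(n,\gamma c/8)$-cutting class. Taking the supremum over $c$ gives $\chi(n)\ge\frac\gamma8\chi(r)$. The theorem follows, since $r=O(d\log(2n/\gamma))$ and $\chi$ is non-increasing. ∎

*Proof of Lemma 9.* Choose a finite $Y_0\subset Y$ that realises every pattern of values taken on $Y$ by the members of $\operatorname{supp}\nu$. Ranks on $Y_0$ equal ranks on $Y$. Order $Y_0$ arbitrarily.

For a list $A$, let $P(A)\subset Y_0$ be its set of *pivots*, that is, the first nonzero positions of the nonzero vectors in its span. Gaussian elimination gives three properties:

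- $|P(A)|=\rho(A)$;
- if $A$ is a sublist of $A'$, then $P(A)\subset P(A')$;
- restriction to $P(A)$ is a bijection from the span of $A$ onto $\mathbb F_2^{P(A)}$.

Suppose that $\mathbb P(\rho(\bar f)>m)>1/2$. Let $\bar f'\sim\nu^n$ be independent of $(\bar f,S)$, and define the events

$$E_1:=\{|h\cap P(\bar f)|\le m/4\},\qquad E_2:=\{\rho(\bar f')>m,\ \ |h\cap P(\bar f')|\ge\tfrac34\rho(\bar f')\}.$$

We derive incompatible bounds on $\mathbb P(E_1\cap E_2)$.

*Lower bound.* Given $\bar f$, the restriction of $g$ to $P(\bar f)$ is uniformly distributed. So $g$ is constant on a fixed subset of size more than $m/4$ with probability at most $2^{1-m/4}$. The class $\overline{\mathcal H}$ has at most $(n+1)^d$ traces on $P(\bar f)$. Since $g$ is constant on $h$,

$$\mathbb P(E_1^c)\le(n+1)^d\,2^{1-m/4}\le e^{-R}/8.$$

Given $\bar f'$ and $E$, (2) shows that $h$ omits at most $0.02\rho(\bar f')$ points of $P(\bar f')$ in expectation. So it omits more than a quarter of them with probability at most $0.08$. Since $\bar f'$ is independent of $E$, we get $\mathbb P(E_2\mid E)\ge0.46$. Hence

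$$\mathbb P(E_1\cap E_2)\ge0.46\,e^{-R}-e^{-R}/8>e^{-R}/4. \tag{3}$$

*Upper bound.* Generate $(\bar f,\bar f')$ as follows. Draw $2n$ independent members $u_i^0,u_i^1$ from $\nu$, and a uniform $\sigma\in\{0,1\}^n$. Write $A_\sigma:=(u_i^{\sigma_i})_{i\le n}$, and put $\bar f=A_\sigma$ and $\bar f'=A_{1-\sigma}$.

Condition on the $2n$ members, and let $P^*$ be their joint pivot set. Every $P(A_\sigma)$ lies in $P^*$, and $\overline{\mathcal H}$ has at most $(2n+1)^d$ traces on $P^*$. For each trace $\tau$, define

$$U_\tau:=\{\sigma:|\tau\cap P(A_\sigma)|\le m/4\},$$

$$V_\tau:=\{\sigma:\rho(A_\sigma)>m,\ \ |\tau\cap P(A_\sigma)|\ge\tfrac34\rho(A_\sigma)\}.$$

If $E_1\cap E_2$ occurs, then $\sigma\in U_\tau$ and $1-\sigma\in V_\tau$ for some $\tau$.

Fix $\tau$ with both sets nonempty, and let $\sigma'\in V_\tau$. Choose $I\subset[n]$ indexing a basis of $A_{\sigma'}$, and write $\rho=|I|>m$. Suppose that $\sigma\in U_\tau$ differs from $\sigma'$ in exactly $j$ coordinates of $I$. The remaining $\rho-j$ basis elements occur in both lists, so their $\rho-j$ pivots lie in $P(A_\sigma)\cap P(A_{\sigma'})$. Thus at most $j$ points of $P(A_{\sigma'})$ are missing from $P(A_\sigma)$, and

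$$m/4\ge|\tau\cap P(A_\sigma)|\ge\tfrac34\rho-j.$$

It follows that $j\ge\rho/2$. Taking $\alpha=\mathbf 1_I/\sqrt\rho$ gives $d_T(\sigma',U_\tau)\ge\sqrt m/2$.

By (F4), $\mathbb P(U_\tau)\mathbb P(V_\tau)\le e^{-m/16}$, so one of the two factors is at most $e^{-m/32}$. Both $\sigma$ and $1-\sigma$ are uniform. Summing over $\tau$ and removing the conditioning,

$$\mathbb P(E_1\cap E_2)\le(2n+1)^de^{-m/32}\le e^{-R-2}<e^{-R}/4.$$

This contradicts (3). ∎

### A.5 Proofs of the Claims in §4.3

*Proof for infinite classes.* Suppose that $n$ members of $\mathcal F$ take $M$ distinct patterns of values. Let $\nu$ be uniform on these members, and let $\mu$ be uniform on one point for each pattern. A set crossed by $\nu$-mass at most $1/(2n)$ is crossed by none of them, so $\chi(2n)\le1/M$. By (1), if $M=\Omega(n^t)$ is attainable for arbitrarily large $n$, then $\kappa\ge t$.

In an infinite class, we can always add a member that is not a Boolean function of those already chosen. This gives $M\ge n+1$, and so $\kappa\ge1$. ∎

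*Proof for halfspaces.* Generic hyperplanes give $M=\Omega(n^p)$, so $\kappa\ge p$.

For the other direction we recall the weak cutting lemma (see [Mat02]). By the $\varepsilon$-net theorem [HW87], for any $\nu$ there are $N=O(r\log2r)$ halfspaces such that every relatively open simplex crossed by none of them is crossed by $\nu$-mass at most $1/r$. Triangulate their arrangement inside a large simplex containing $\operatorname{supp}\mu$. This gives $O(N^p)$ relatively open simplices that none of them crosses. Therefore

$$\text{relatively open simplices form an }\big(r,\ \Omega((r\log2r)^{-p})\big)\text{-cutting class}, \tag{4}$$

and $\kappa\le p$. ∎

*Proof for lines.* This obstruction is that of [CS18, §6.1]. Let $q$ be a power of two. Let $\mu$ be uniform on $\mathbb F_q^2$, and let $\nu$ be uniform on the $q^2+q$ lines defined over $\mathbb F_q$. A random line contains a given point with probability $1/q$, and two given points with probability $1/(q^2+q)$.

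If $\mu(Y)=c>1/q$, then the number of points of $Y\cap\mathbb F_q^2$ on the line has mean $cq$ and variance at most $cq$. So the line meets $Y$ with probability at least $1-1/(cq)$, and it cannot contain $Y$. Letting $q\to\infty$ gives $\chi(r)=0$ for every $r>1$. ∎

*Proof of achievability in Theorem 5.* Let $k:=\lfloor d/(C\log^2n)\rfloor$ and $r:=n/k$.

For a network, apply (4) to the halfspaces $\{\ell_i>0\}$. This gives a simplex $Y$ of mass $\widetilde\Omega((d/n)^p)$ on which all but $k$ units are affine. So the network agrees on $Y$ with a member of $\mathcal N_k$. Since $\mathrm{vc}(\mathcal N_k)=O(k\log2k)$ for fixed $p$ [BHLM19], the construction of Appx. A.3 applies. Weighted votes are handled in the same way.

For $g\in\mathcal P_n$, suppose first that $\mu(g)\le1/2$. Assign each point outside $g$ to a constraint that it violates. The $k$ most heavily loaded constraints exclude mass at least $k/(2n)$, and give a member of $\mathcal P_k$ containing $g$.

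Suppose next that $\mu(g)>1/2$. By the $\varepsilon$-net theorem, there are $N=O(r\log2r)$ of the constraints such that any point satisfying them violates at most $k$ of the others. Intersect these with a large simplex containing $\operatorname{supp}\mu$. The resulting polytope has a triangulation with $O(N^{\lfloor p/2\rfloor})$ simplices [Cla88].

One of these simplices, $Y$, has $\mu(Y\cap g)=\widetilde\Omega((d/n)^{\lfloor p/2\rfloor})$. All but $(p+1)k$ constraints hold at every vertex of $Y$, and hence on all of $Y$. So $Y\cap g\in\mathcal P_{O(k)}$. In both cases it suffices to use $\mathcal P_{O(k)}$ and its complements, a class of VC dimension $O(k\log 2k)\le d$. ∎

*Proof of the converse in Theorem 5.* We use the following lemma.

**Lemma 10.** *Suppose that $[m]^q\subset\mathcal X$, and that every product $S_1\times\dots\times S_q\subset[m]^q$ is a trace of $\mathcal G$. If $m$ is large in terms of $q$, then*

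$$\mathsf C(\mathcal G,d)\le2\left(\frac{4d\log_2(m+1)+8}{m}\right)^q.$$

For networks and votes, take $q=p$ and $m=\lfloor n/p\rfloor$. On $[m]$, the indicator $\mathbf 1_{S_j}$ is an affine function plus a combination of at most $m$ ReLUs. It is also a combination of at most $m$ thresholds. The inequality $\sum_j\mathbf 1_{S_j}(x_j)>p-1/2$ then defines the product.

For polytopes, take $q=\lfloor p/2\rfloor$ and $m=\lfloor n/q\rfloor$. Embed the grid by $x\mapsto(x_1,x_1^2,\dots,x_q,x_q^2)$. The constraint $(x_j-t)^2\ge1$ is linear in these coordinates, and removes exactly the points with $x_j=t$. So at most $qm\le n$ constraints define any product. The lemma gives both claims. ∎

*Proof of Lemma 10.* Let $\mathcal H$ have VC dimension at most $d$ and coverage $\gamma>0$. Choose the sets $S_j\subset[m]$ uniformly and independently.

For a nonempty $T\subset[m]^q$, let $w(T)$ be the sum of the sizes of its $q$ coordinate projections. Then $T\subset\prod S_j$ with probability $2^{-w(T)}$. There are at most $(m+1)^{qd}$ traces of $\overline{\mathcal H}$ on the grid. So with probability at least $3/4$, every trace inside $\prod S_j$ has $w(T)\le qd\log_2(m+1)+2$.

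For large $m$, with probability at least $3/4$ we also have $|S_j|\ge m/4$ for all $j$. Fix sets satisfying both conditions, and apply (L2) to the uniform measure on their product. The resulting trace $T$ satisfies

$$\frac\gamma2\left(\frac m4\right)^q\le|T|\le\left(\frac{w(T)}q\right)^q\le\big(d\log_2(m+1)+2\big)^q,$$

where the middle step is the inequality of arithmetic and geometric means. ∎

### A.6 Proof of Theorem 6

Let $s=s(D-1,\gamma)$ be as in Lemma 7, and note that it does not depend on the domain. The product Ramsey theorem [GRS90, §5.1] gives an $N\ge3$ with the following property. For every $s$-colouring of $\binom{[N]}2^D$, there are three-element sets $I_1,\dots,I_D\subset[N]$ such that $\prod_i\binom{I_i}2$ is monochromatic.

Let $\mathcal X=[N]^D$. For $a\in[N]^D$, let $g_a:=\{x: x_i<a_i\text{ for all }i\}$.

*A maximum class containing every $g_a$.* Associate to each $x$ the affine function

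$$\ell_x(t):=\tfrac34-\sum_i(2D)^{x_i}t_i$$

on $\mathbb R^D$, and let $t_a:=((2D)^{-a_i})_{i\le D}$. Then $\ell_x(t_a)\ge1/4$ if $x\in g_a$, and $\ell_x(t_a)\le-1/4$ otherwise.

Perturb the $\ell_x$ so that their zero sets are in general position, keeping these signs. Let $\mathcal G$ consist of the sets $\{x:\ell_x(t)>0\}$, as $t$ ranges over the open regions of the arrangement. Any $M$ of the hyperplanes form exactly $\sum_{i\le D}\binom Mi$ regions. So $\mathcal G$ is a maximum class of VC dimension $D$ (see [GW94]), and it contains every $g_a$.

*No simpler class attains coverage $\gamma$.* Suppose that $\mathrm{vc}(\mathcal H)<D$ and $\mathsf C(\mathcal G,\mathcal H)\ge\gamma$. By (L1), each $g_a$ is a union of sets $h_1(a),\dots,h_s(a)\in\mathcal H$.

An element of $\binom{[N]}2^D$ is the same thing as a pair $(x,a)$ with $x\in g_a$. Colour it by the least $j$ such that $x\in h_j(a)$. Let the sets $I_i=\{u_i<v_i<w_i\}$ give a monochromatic product, of colour $j$.

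Let $x^{(i)}$ be the point with $i$th coordinate $v_i$, and with $l$th coordinate $u_l$ for $l\ne i$. Take any $a\in\prod_i\{v_i,w_i\}$. If $a_i=w_i$, then $(x^{(i)},a)$ has colour $j$, so $x^{(i)}\in h_j(a)$. If $a_i=v_i$, then $x^{(i)}\notin g_a$, so $x^{(i)}\notin h_j(a)$. Hence $\mathcal H$ shatters $x^{(1)},\dots,x^{(D)}$, which is a contradiction. ∎
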